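# A Short Analysis of Khachiyan's Algorithm and Its Variant with Dropping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A$ be a set of $m$ points that affinely spans $\mathbb R^d$. Todd and Yıldırım proved that their variant of Khachiyan's algorithm reaches the $\epsilon$-approximate optimality conditions for the minimum volume enclosing ellipsoid of $\mathcal A$ in $O(d[\log d+1/\epsilon])$ iterations. We give a short, self-contained proof of this theorem. It needs neither a volume estimate for the starting point nor a sequence of phases in which the error is halved. The main observation is that, while the error is large, a regularized determinant at least doubles at every iteration, and that the range of this determinant does not depend on the starting point. The proof also yields more. The bound holds from any feasible starting point with a nonsingular moment matrix and $O(d)$ positive weights. For Khachiyan's original algorithm, with its own stopping rule, the restriction on the number of weights is unnecessary, so the $\log\log m$ term in his bound can be deleted.

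**Keywords:** Löwner ellipsoid, D-optimal design, away steps, core sets, rounding of polytopes.

## 1 Introduction

Let $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^d$ have affine hull $\mathbb R^d$, and let $\mathrm{MVEE}(\mathcal A)$ be the ellipsoid of least volume that contains it. We study the number of iterations that two first-order methods need to approximate this ellipsoid. The problem arises in convex optimization and computational geometry, and its dual is the D-optimal design problem of statistics [5, 12].

John [6] showed that $\mathrm{MVEE}(\mathcal A)$, shrunk about its center by the factor $d$, lies in $\mathrm{conv}(\mathcal A)$. Accordingly, an ellipsoid $\mathcal E\supseteq\mathcal A$ is called a *$(1+\epsilon)d$-rounding* of $\mathrm{conv}(\mathcal A)$ if shrinking it by the factor $(1+\epsilon)d$ places it in $\mathrm{conv}(\mathcal A)$. It is a *$(1+\eta)$-approximation* of $\mathrm{MVEE}(\mathcal A)$ if $\mathrm{Vol}(\mathcal E)\le(1+\eta)\mathrm{Vol}(\mathrm{MVEE}(\mathcal A))$. If even $\mathrm{Vol}(\mathcal E)\le(1+\eta)\mathrm{Vol}(\mathrm{MVEE}(\mathcal X))$ for a subset $\mathcal X\subseteq\mathcal A$, then $\mathcal X$ is an *$\eta$-core set*.

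Khachiyan [7] analyzed a coordinate method for the dual problem, which goes back to Fedorov [5]. Starting from uniform weights, he obtained the iteration bound

$$O\big(d[\log d+\log\log m+1/\epsilon]\big).\tag{1}$$

Kumar and Yıldırım [8] changed the starting point, using a volume approximation scheme based on Betke and Henk [4], and obtained

$$O\big(d[\log d+1/\epsilon]\big).\tag{2}$$

Todd and Yıldırım [13] added steps that reduce a weight or drop a point; these are the away steps of Wolfe [14] and Atwood [3]. Their main result [13, Theorem 4.1] is that (2) then suffices to reach a stronger, two-sided set of approximate optimality conditions.

The proof in [13] bounds the volume enclosing the initial set and converts this, by duality, into a bound on the initial optimality gap. It then estimates the gain of the two kinds of steps, counts the iterations needed for each successive halving of the error, and accounts for the dropped points. Todd's monograph [12, Chapter 3] follows the same plan and sharpens $\log d$ to $\log\log d$. Zhao and Freund [16] extend the analysis without away steps to logarithmically homogeneous barriers, with a bound that depends on the initial gap. Faster rates in $\epsilon$, with constants that depend on the data, are given in [2, 15] and, for other methods, in [9].

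We give a proof of the theorem of Todd and Yıldırım in which the quality of the starting point plays no role. A regularized determinant shows directly that the error falls below a constant within $O(d\log d)$ iterations (Lemma 4.3). This replaces both the volume estimate and its conversion into a gap bound. After that, a single bounded monotone quantity counts the iterations, in place of the halving phases. One calculation covers the steps of both signs. The tools are the rank-one determinant formula, the arithmetic-geometric mean inequality, and $\log x\le x-1$. As a by-product, Khachiyan's unmodified algorithm already satisfies (2).

Several ingredients are known, and we reprove them. The gap estimate in Lemma 4.1 and the logarithmic gain in Lemma 4.2 are Khachiyan's [7]. The extension of the gain to away steps and the counting of dropped points come from [13]. Passing to the reciprocal of a gap is a standard device [10, 16]. Tracking the growth of a regularized determinant is familiar from the theory of linear bandits [1, 11]. What we believe to be new is its use here, with a small multiple of the *optimal* matrix as the regularizer, and the resulting independence of the initial gap.

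Section 2 sets up the dual problem, and Section 3 states the algorithm. The proof of the theorem occupies Section 4. Section 5 shows that the same lemmas give the sharper $\log\log d$ term.

### 1.1 Notation

Throughout, $n:=d+1$. We write $e$ for the vector of ones and $e^j$ for the $j$th unit vector. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. If $B$ is also positive definite, this implies $\det B\le\det C$ and $C^{-1}\preceq B^{-1}$. Logarithms are natural unless a base is shown. In order estimates, $\log d$ and $\log\log d$ are taken to be at least 1.

## 2 Preliminaries and Formulations

Lift the points to $q^i:=((a^i)^T,1)^T\in\mathbb R^n$. The dual of the enclosing ellipsoid problem is

$$(\mathbf D)\qquad \max\{\det\Lambda(p): e^Tp=1,\ p\ge0\},\qquad\text{where }\ \Lambda(p):=\sum_{i=1}^m p_i\,q^i(q^i)^T .$$

A feasible $p$ is *admissible* if its moment matrix $\Lambda(p)$ is nonsingular. This means that $\mathcal X(p):=\{a^i:p_i>0\}$ affinely spans $\mathbb R^d$; in particular, every $p_i<1$. By compactness, $(\mathbf D)$ has an optimal solution $p^*$. We put $\Lambda_*:=\Lambda(p^*)$, which is positive definite.

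For admissible $p$, define

$$w_i(p):=(q^i)^T\Lambda(p)^{-1}q^i,\qquad \epsilon_+(p):=\max_i\frac{w_i(p)}n-1,\qquad \epsilon_-(p):=1-\min_{i:\,p_i>0}\frac{w_i(p)}n .$$

The *$\epsilon$-approximate optimality conditions* of [13] are

$$w_i(p)\le(1+\epsilon)n\ \text{ for all } i,\qquad w_i(p)\ge(1-\epsilon)n\ \text{ whenever } p_i>0.\tag{3}$$

They say that $\max\{\epsilon_+(p),\epsilon_-(p)\}\le\epsilon$. Khachiyan requires only $\epsilon_+(p)\le\epsilon$.

We shall twice use the rank-one formula

$$\det(H+\tau qq^T)=(1+\tau\,q^TH^{-1}q)\det H\qquad(H\text{ nonsingular}).\tag{4}$$

It remains to recall how weights give an ellipsoid. Let $c:=\sum_ip_ia^i$ and $S:=\sum_ip_i(a^i-c)(a^i-c)^T$. Then $S$ is the Schur complement of the last diagonal entry of $\Lambda(p)$, and block elimination gives

$$w_i(p)=1+(a^i-c)^TS^{-1}(a^i-c).\tag{5}$$

The following known facts [7, 8] are needed only for the corollaries.

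**Lemma 2.1** *Let $p$ be admissible with $\epsilon_+(p)\le\epsilon$. Put $\rho:=d+n\epsilon$ and $\mathcal E:=\{x:(x-c)^TS^{-1}(x-c)\le\rho\}$. Then $\mathcal E$ contains $\mathcal A$, shrinking $\mathcal E$ about $c$ by the factor $\rho$ places it in $\mathrm{conv}(\mathcal X(p))$, and*

$$\mathrm{Vol}(\mathcal E)\le(1+\epsilon)^{n/2}\,\mathrm{Vol}(\mathrm{MVEE}(\mathcal X(p))).$$

*Proof.* The first claim follows from (5). After an affine change of coordinates, we may assume $c=0$ and $S=I$, so that $\mathcal E$ is the ball of radius $\sqrt\rho$. For a unit vector $u$, let $\mu$ be the maximum of $u^Ta^i$ over $\mathcal X(p)$. Then

$$0\le\sum_ip_i(\mu-u^Ta^i)(u^Ta^i+\sqrt\rho)=\mu\sqrt\rho-1 .$$

Hence $\mathrm{conv}(\mathcal X(p))$ contains the ball of radius $1/\sqrt\rho$, which is the second claim.

If an ellipsoid $\{x:(x-z)^TQ(x-z)\le1\}$ contains $\mathcal X(p)$, averaging its inequality with weights $p$ gives $1\ge\operatorname{tr}Q+z^TQz\ge d(\det Q)^{1/d}$. Its volume is thus at least that of the ball of radius $\sqrt d$. Finally, $(\rho/d)^{d/2}\le(1+\epsilon)^{n/2}$ by Bernoulli's inequality. $\square$

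## 3 The Algorithm

### 3.1 The Starting Point

The starting point used in [8, 13] is built as follows.

**Algorithm 3.1** Initialization.

1. If $m\le2d$, set $\mathcal X_0\leftarrow\mathcal A$ and go to step 4.
2. Set $\mathcal X_0\leftarrow\emptyset$ and $\Psi\leftarrow\{0\}$.
3. While $\Psi\ne\mathbb R^d$: choose a nonzero $b$ orthogonal to $\Psi$; add to $\mathcal X_0$ a maximizer $a$ and a minimizer $a'$ of $b^Tx$ over $\mathcal A$; set $\Psi\leftarrow\mathrm{span}(\Psi,a-a')$.
4. Output the uniform weights $p^0$ on $\mathcal X_0$.

Since $\mathcal A$ lies in no hyperplane, $b^T(a-a')>0$, so each pass raises $\dim\Psi$ by one. After $d$ passes, the differences of points of $\mathcal X_0$ span $\mathbb R^d$. Thus *$p^0$ is admissible and has at most $2d$ positive components*. We use nothing else about it.

### 3.2 The Iteration

We parametrize the step so that increases and decreases of a weight have the same form.

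**Algorithm 3.2** The iteration of Todd and Yıldırım. The input is $\epsilon>0$ and an admissible $p^0$. For $k=0,1,\dots$:

1. Set $\epsilon_k\leftarrow\max\{\epsilon_+(p^k),\epsilon_-(p^k)\}$. If $\epsilon_k\le\epsilon$, output $p^k$ and stop.
2. If $\epsilon_k=\epsilon_+(p^k)$, let $j$ maximize $w_i(p^k)$. Otherwise, let $j$ minimize $w_i(p^k)$ subject to $p^k_i>0$. Set $\kappa\leftarrow w_j(p^k)$.
3. Set
$$\bar\tau\leftarrow\frac1d\Big(1-\frac n\kappa\Big),\qquad \tau\leftarrow\max\{\bar\tau,-p^k_j\},\qquad p^{k+1}\leftarrow\frac{p^k+\tau e^j}{1+\tau}.$$

Started from Algorithm 3.1, this is exactly Algorithm 4.2 of [13]. Indeed, $p^{k+1}=(1-\alpha)p^k+\alpha e^j$ with $\alpha=\tau/(1+\tau)$. This is an increasing function of $\tau$, so

$$\alpha=\max\Big\{\frac{\kappa-n}{n(\kappa-1)},\ -\frac{p^k_j}{1-p^k_j}\Big\},$$

which is the signed step length used there. (By (5), $\kappa\ge1$; for $\kappa=1$ the first quotient is read as $-\infty$.) *Khachiyan's algorithm* is obtained by setting $\epsilon_k\leftarrow\epsilon_+(p^k)$ in step 1.

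We call an iteration *full* if $\tau=\bar\tau$. Otherwise it is a *drop-iteration*, and it sets a positive component to zero. Every iteration with $\kappa>n$ is full. For both algorithms,

$$\max_iw_i(p^k)\le(1+\epsilon_k)n\qquad\text{and}\qquad|\kappa/n-1|=\epsilon_k .\tag{6}$$

## 4 Analysis of the Algorithm

### 4.1 The Gap and the Gain

Write $\Lambda_k:=\Lambda(p^k)$, and measure the optimality gap by

$$\gamma_k:=\frac1n\log\frac{\det\Lambda_*}{\det\Lambda_k}\ \ge\ 0 .$$

The next two lemmas assume that $p^k$ is admissible. The second shows, by induction, that this always holds.

**Lemma 4.1** *We have $\Lambda_*\preceq(1+\epsilon_k)n\,\Lambda_k$ and $\gamma_k\le\log(1+\epsilon_k)$.*

*Proof.* The eigenvalues of $\Lambda_k^{-1/2}\Lambda_*\Lambda_k^{-1/2}$ are positive, and their sum is $\sum_ip_i^*w_i(p^k)\le(1+\epsilon_k)n$. So each of them is at most $(1+\epsilon_k)n$, and their geometric mean is at most $1+\epsilon_k$. $\square$

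**Lemma 4.2** *The point $p^{k+1}$ is admissible, and $\gamma_{k+1}\le\gamma_k$. In a full iteration, with $\xi:=\kappa/n$,*

$$n(\gamma_k-\gamma_{k+1})\ \ge\ \log\xi-1+\frac1\xi\ \ge\ \frac14\Big(\frac{\epsilon_k}{1+\epsilon_k}\Big)^2 .\tag{7}$$

*Proof.* The point $p^{k+1}$ is feasible because $\tau\ge-p_j^k>-1$. By (4), $\det\Lambda_{k+1}/\det\Lambda_k=\Gamma(\tau)$, where for $\sigma>-1$

$$\Gamma(\sigma):=\frac{1+\sigma\kappa}{(1+\sigma)^n},\qquad \Gamma'(\sigma)=\frac{d\kappa\,(\bar\tau-\sigma)}{(1+\sigma)^{n+1}} .$$

Since $\tau$ lies between $0$ and $\bar\tau$, we get $\Gamma(\tau)\ge\Gamma(0)=1$. This proves the first sentence.

If $\tau=\bar\tau$, then $1+\tau\kappa=\xi(1+\tau)$ and $d\tau=1-1/\xi$. Applying $\log x\le x-1$ to $1+\tau$ and then to $1/\sqrt\xi$ gives

$$\log\Gamma(\tau)=\log\xi-d\log(1+\tau)\ \ge\ \log\xi-1+\frac1\xi\ \ge\ 1-\frac2{\sqrt\xi}+\frac1\xi=\Big(\frac{\xi-1}{\xi+\sqrt\xi}\Big)^2 .$$

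By (6), $|\xi-1|=\epsilon_k$, and hence $\xi+\sqrt\xi\le2(1+\epsilon_k)$. $\square$

### 4.2 Recovery from an Arbitrary Start

The determinant of $\Lambda_0$ may be arbitrarily small compared with that of $\Lambda_*$. Adding a small multiple of $\Lambda_*$ removes this difficulty, and Lemma 4.1 shows that enough of the gain survives.

**Lemma 4.3** *Let $\omega\ge15$. If the first $\ell$ iterations all have $1+\epsilon_k\ge\omega$, then*

$$\Big(\frac{\omega+1}8\Big)^{\ell}\le(1+\omega n)^n .$$

*Proof.* Let $\lambda:=1/(\omega n)$ and $H_k:=\Lambda_k+\lambda\Lambda_*$. Then $H_k\succeq\lambda\Lambda_*$, and $H_k/(1+\lambda)$ is the moment matrix of a feasible point. Therefore

$$\lambda^n\det\Lambda_*\ \le\ \det H_k\ \le\ (1+\lambda)^n\det\Lambda_* .$$

The ratio of these two bounds is $(1+\omega n)^n$. So it suffices to show that each of the $\ell$ iterations multiplies $\det H_k$ by at least $(\omega+1)/8$.

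In such an iteration, (6) and $\kappa>0$ force $\kappa=(1+\epsilon_k)n\ge\omega n$. Thus $\lambda\kappa\ge1$ and $(1-1/\omega)/n\le\tau\le1/d$. By Lemma 4.1, $H_k\preceq(1+\lambda\kappa)\Lambda_k\preceq2\lambda\kappa\,\Lambda_k$, whence

$$(q^j)^TH_k^{-1}q^j\ \ge\ \frac{\kappa}{2\lambda\kappa}=\frac{\omega n}2 .$$

Since $\tau>0$, we have $(1+\tau)H_{k+1}\succeq H_k+\tau q^j(q^j)^T$. Now (4) gives

$$\frac{\det H_{k+1}}{\det H_k}\ \ge\ \frac{1+\tau\omega n/2}{(1+\tau)^n}\ \ge\ \frac{(\omega+1)/2}{(1+1/d)^{d+1}}\ \ge\ \frac{\omega+1}8 .\qquad\square$$

### 4.3 The Iteration Bound

**Theorem 4.1** *Let $\mathcal A$ affinely span $\mathbb R^d$, let $\epsilon\in(0,1]$, and let $p^0$ be admissible with $s$ positive components. Put*

$$\theta:=n\log_2(16n)+144\,n/\epsilon .$$

*Then Algorithm 3.2 makes at most $\theta$ full iterations and at most $s+2\theta$ iterations in all, and its output is a feasible point satisfying (3).*

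*In particular, when started from Algorithm 3.1, it reaches (3) in $O(d[\log d+1/\epsilon])$ iterations for every $\epsilon>0$.*

*Proof.* By Lemma 4.3 with $\omega=15$, there is a first index $\ell$ with $\epsilon_\ell<14$, and $\ell\le n\log_2(16n)$. By Lemmas 4.1 and 4.2, $\gamma_k\le\log15<3$ for all $k\ge\ell$. For these $k$, the numbers

$$\delta_k:=\tfrac12(\gamma_k+\epsilon)$$

are nonincreasing and lie in $[\epsilon/2,\,2]$.

Suppose that iteration $k\ge\ell$ is carried out and is full. Then $\epsilon<\epsilon_k$, and $\gamma_k\le\epsilon_k$ by Lemma 4.1, so $\delta_k\le\epsilon_k$. Hence (7) gives

$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ \ge\ \frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ \ge\ \frac1{8n\,\delta_k^2}\Big(\frac{\delta_k}{1+\delta_k}\Big)^2\ \ge\ \frac1{72n}.$$

As $1/\delta_k$ is nondecreasing and lies in $(0,2/\epsilon]$, this happens at most $144n/\epsilon$ times. So there are at most $\theta$ full iterations.

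A full iteration creates at most one positive component, and a drop-iteration removes one. So there are at most $s+\theta$ drop-iterations. The algorithm therefore stops, and its stopping test is (3).

For the last statement, Algorithm 3.1 gives $s\le2d$, and a run with $\epsilon>1$ stops no later than the run with $\epsilon=1$. $\square$

The geometric consequences in [13] follow at once from Lemma 2.1. We take the tolerance $d\epsilon/n$ for the first of them, so that $\rho=(1+\epsilon)d$.

**Corollary 4.1** *For $\epsilon>0$, Algorithms 3.1 and 3.2 yield a $(1+\epsilon)d$-rounding of $\mathrm{conv}(\mathcal A)$ in $O(d[\log d+1/\epsilon])$ iterations.*

Algorithm 3.1 and the computation of $\Lambda_0^{-1}$ and all the $w_i(p^0)$ take $O(md^2)$ arithmetic operations. The Sherman–Morrison formula updates these quantities in $O(md)$ operations per iteration. Each iteration adds at most one point to $\mathcal X(p^k)$. Lemma 2.1 thus also gives the following.

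**Corollary 4.2** *For $\eta>0$, let $\epsilon:=(1+\eta)^{2/(d+1)}-1$. Algorithms 3.1 and 3.2 yield a $(1+\eta)$-approximation of $\mathrm{MVEE}(\mathcal A)$ in $O(md^2[\log d+1/\epsilon])$ arithmetic operations, together with an $\eta$-core set of size $O(d[\log d+1/\epsilon])$.*

The analysis used the choice of $j$ only through (6), so it applies to Khachiyan's algorithm as well. There every iteration is full, and $s$ does not enter.

**Corollary 4.3** *For $\epsilon\in(0,1]$, Khachiyan's algorithm reaches $\epsilon_+(p)\le\epsilon$ in at most $n\log_2(16n)+144n/\epsilon$ iterations from every admissible starting point, including $p^0=e/m$.*

## 5 Final Remarks

We have shown that the bound (2) does not rest on the volume guarantee of the Kumar–Yıldırım initialization. For this bound, the initialization matters only because its support is small, which limits the number of drop-iterations and the size of the core set. We have not tried to optimize the constants, and our coefficient of $n/\epsilon$ is larger than that in [12].

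The same three lemmas also give the sharper $\log\log d$ term of [12], now from any admissible start. Take $\omega=64n$ in Lemma 4.3. Since $((64n+1)/8)^2\ge1+64n^2$, some index $k\le2n$ has $1+\epsilon_k<64n$, and so $\gamma_k\le\log(64n)$. As long as $\epsilon_k\ge14$, the iteration is full, with $\log\xi=\log(1+\epsilon_k)\ge\max\{\gamma_k,2\}$. Then (7) gives

$$n(\gamma_k-\gamma_{k+1})\ \ge\ \log\xi-1\ \ge\ \tfrac12\log\xi\ \ge\ \tfrac14(\gamma_k+2).$$

Thus $\gamma_k+2$, which never falls below $2$, is multiplied by at most $1-1/(4n)$ in each such iteration. The index $\ell$ in the proof of Theorem 4.1 therefore satisfies

$$\ell\ \le\ 2n+4n\log\big(1+\tfrac12\log(64n)\big).$$

Consequently, for $\epsilon\in(0,1]$, Khachiyan's algorithm stops after $O(d[\log\log d+1/\epsilon])$ iterations from any admissible start. Algorithm 3.2 stops after $s+O(d[\log\log d+1/\epsilon])$ iterations from any admissible start with $s$ positive components.
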